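# Local Scoring of Arbitrary Edits to Equivalence Classes of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A completed PDAG represents a class of Bayesian-network structures that encode the same independence constraints. Chickering (2002a) proved that six particular operators on completed PDAGs change any decomposable, score-equivalent criterion by at most four local terms. We extend this result to every valid edit. If $k$ pairs of nodes are changed simultaneously, the change in score is a signed sum of at most $5k$ local terms, whatever the size and density of the graph. The bound drops to $4k$ if, as with the original operators, no directed edge is inserted inside an undirected component. It also drops to $4k$ for any two completed PDAGs at structural Hamming distance $k$. In both cases $4k$ is optimal for every $k$. A linear bound continues to hold when further edges are directed by prior knowledge, but it fails when compelled edges are left undirected.

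## 1. Introduction

A search algorithm that learns a Bayesian network compares the current structure with a large number of modified ones. For directed acyclic graphs (DAGs) and a decomposable criterion, each comparison is cheap: a change to $k$ edges alters at most $2k$ parent sets, so at most $4k$ local terms have to be evaluated.

The situation is less clear when the states are equivalence classes, because a small change to the graph that represents a class can force new orientations far away. Chickering (2002a) showed that six operators can nevertheless be scored with at most four terms each. Each operator needed its own argument, and later work has added further moves one type at a time. For a general edit of a graph with $n$ nodes, we know of no earlier bound that is independent of $n$, even for a fixed number of changed edges.

Our main contribution is to show that locality does not depend on the choice of operators. Every valid edit can be scored with a number of terms that is linear in its size. The bound reproduces the term count of each of the six original operators. For the difference between two equivalence classes we determine the worst case exactly: two terms for each changed adjacency and four for each changed orientation.

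Section 2 gives notation and reviews earlier work. Section 3 defines the length of a score formula and shows how to find a shortest one. Section 4 states the main results, Section 5 gives lower bounds, and Section 6 discusses what remains open. All proofs are in the appendix.

## 2. Background

### 2.1 Equivalence Classes and Scores

A *PDAG* is a graph with directed and undirected edges and no directed cycle. A *v-structure* is an induced subgraph $u\to v\leftarrow u'$. We call $v$ a *collider* and the two edges *v-edges*. Two DAGs are equivalent exactly when their skeletons and v-structures agree (Verma and Pearl, 1990).

A *consistent extension* of a PDAG is a DAG obtained by directing its undirected edges without creating a v-structure. An edge is *compelled* if it has the same direction throughout an equivalence class. The *completed PDAG* of the class directs the compelled edges and no others. Its *undirected components* are the connected components, including single nodes, that remain when the directed edges are removed.

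We use the following standard facts (Andersson et al., 1997; Chickering, 2002a, Theorem 26 and Lemmas 21, 23, 27 and 30).

**Lemma 1** *In a completed PDAG, every undirected component $K$ is chordal, no directed edge joins two nodes of $K$, and all nodes of $K$ have the same parent set $\Pi_K$. Orienting each component acyclically and without v-structures yields a consistent extension. An undirected graph has such an orientation if and only if it is chordal, and then any prescribed node can be made a source.*

We write $\mathrm{pa}_G(v)$ for the parents of $v$ in a DAG $G$, and $G[B]$ for the subgraph induced by $B$. We abbreviate $B\cup\{v\}$ to $B+v$. The *family* of $v$ is $\mathrm{pa}_G(v)+v$.

Throughout, a *criterion* is decomposable and score equivalent. That is, it has the form
$$S(G)=\sum_v s(v,\mathrm{pa}_G(v))$$
and is constant on equivalence classes. Each $s(v,B)$ with $v\notin B$ is a *local term*. The score of a PDAG, and in particular of a chordal graph, is the score of any consistent extension.

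**Definition 2** *A pair of nodes can be non-adjacent, joined by an undirected edge, or joined by a directed edge in either direction. An* edit of size $k$ *changes the state of $k$ pairs. It is* valid *if the resulting graph has a consistent extension.*

The result of an edit need not be completed. The algorithm of Dor and Tarsi (1992) decides validity in polynomial time and returns a consistent extension.

### 2.2 Earlier Results on Local Scoring

The operators of Chickering (2002a) insert or delete an undirected edge (InsertU, DeleteU), insert, delete or reverse a directed edge (InsertD, DeleteD, ReverseD), or direct two edges to form a v-structure (MakeV). Insertions and deletions take two terms, and the other two operators take four. InsertD requires its endpoints to have different parent sets, so it never acts inside an undirected component.

Local formulas are also known for the Insert and Delete operators of greedy equivalence search (Chickering, 2002b) and for the turning operators of Hauser and Bühlmann (2012). He et al. (2013) add an inverse to MakeV. Linusson et al. (2023) generalize insertion and turning to moves that they call edge pairs and turn pairs. Each of these moves is built around a single edge or v-structure.

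For chordal graphs, Green and Thomas (2013) treat moves that join or separate two complete sets. If one chordal graph contains another, the two are linked by single-edge steps through chordal graphs (Lauritzen, 1996, Chapter 2), which gives two terms per edge. Our Lemma 16 removes the containment assumption.

Studený (2005) expresses any difference of scores through an integer vector called a differential imset. We adopt that algebraic view in Section 3. The formalism does not itself say how large the vector is, and our results bound its size.

## 3. Score Formulas

The following known representation underlies the imset approach.

**Lemma 3** *The local terms of any criterion satisfy $s(v,B)=h(B+v)-h(B)$ for some function $h$ on sets of nodes. Conversely, every function $h$ defines a criterion in this way.*

A formula therefore holds for all criteria exactly when it holds with the $h(B)$ treated as indeterminates. We read all score identities in this sense.

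**Definition 4** *The* length *$\|f\|$ of a score difference $f$ is the least number of summands $\pm s(v,B)$, counted with repetition, that add up to $f$.*

Length obeys the triangle inequality. It can be computed by solving an assignment problem.

**Proposition 5** *Let $G$ and $H$ be DAGs on the same nodes. After cancelling equal symbols, write*
$$S(H)-S(G)=\sum_{i=1}^m h(B_i)-\sum_{i=1}^m h(A_i).$$
*Then*
$$\|S(H)-S(G)\|=\min_\pi\sum_{i=1}^m|A_i\,\triangle\,B_{\pi(i)}|\ \ge\ m,$$
*where $\pi$ ranges over permutations. Some shortest formula uses only terms $s(v,B)$ for which $B+v$ is contained in a family of $G$ or $H$.*

A shortest formula can thus be found in polynomial time without reading the data, and its terms are no larger than those of the two networks. The question is how long that formula can be.

## 4. Local Scoring of Arbitrary Edits

Let an edit turn a completed PDAG $\mathcal P$ into $\mathcal P'$. For an undirected component $K$ of $\mathcal P$, let $c_K$ be the number of colliders in the subgraph of $\mathcal P'$ induced by the nodes of $K$.

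**Theorem 6** *Let $\mathcal P'$ result from a valid edit of size $k$ to a completed PDAG $\mathcal P$. Then $\|S(\mathcal P')-S(\mathcal P)\|$ is at most the total charge given by Table 1. In particular, it is at most $5k$, and it is at most $4k$ if no directed edge is inserted inside an undirected component of $\mathcal P$.*

| Position in $\mathcal P$ | Change | Charge |
|---|---|---|
| Between two components | each edge inserted or deleted | 2 |
| | each edge reversed or made undirected | 4 |
| Inside $K$, with $c_K=0$ | each edge inserted or deleted | 2 |
| | each existing edge directed | 0 |
| Inside $K$, with $c_K\ge1$ | each edge inserted or deleted | 4 |
| | each existing edge directed | 2 |
| | once for the component | $2(c_K-1)$ |

Table 1: Number of local terms charged to the parts of an edit.

The table charges two terms to InsertU, DeleteU, InsertD and DeleteD, and four to ReverseD and MakeV. These are the counts obtained by Chickering (2002a).

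When both graphs are completed, the size of the edit is the *structural Hamming distance* between the two classes (Tsamardinos et al., 2006). In this case the constant four holds without restriction.

**Theorem 7** *Let $\mathcal P$ and $\mathcal P'$ be completed PDAGs on the same nodes. Suppose that $k_1$ pairs are adjacent in exactly one of them, and that $k_2$ pairs are adjacent in both but in different states. Then*
$$\|S(\mathcal P')-S(\mathcal P)\|\le 2k_1+4k_2 .$$

It follows that structural Hamming distance controls statistical error, with no dependence on the number of variables.

**Corollary 8** *In the setting of Theorem 7, suppose that each variable has at most $r$ values. For every distribution $p$ that factorizes according to $\mathcal P$, some $q$ that factorizes according to $\mathcal P'$ satisfies $\mathrm{KL}(p\,\|\,q)\le(k_1+2k_2)\log r$.*

Chickering (2002a) suggests extending his search space to the case where some orientations are known in advance. States are then represented by PDAGs that direct more than the compelled edges (Meek, 1995). Whatever operators are chosen for such states, they can be scored locally.

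**Theorem 9** *Let $\mathcal M$ be obtained from a completed PDAG by directing some of its undirected edges as in one member of the class. If $\mathcal M'$ results from a valid edit of size $k$ to $\mathcal M$, then $\|S(\mathcal M')-S(\mathcal M)\|\le10k$.*

Two natural approaches to these theorems fail.

The first is to carry out the $k$ changes one at a time with the six operators. Take the cycle $1,2,\dots,6$ with chords $13,35,15$, and replace these chords by $24,46,26$. Both graphs are chordal, but each of the six changes, made alone, creates a chordless four-cycle. Relatedly, Bernstein and Tetali (2017) construct classes at small Hamming distance that are far apart under the operators of He et al. (2013).

The second is the method of Chickering (2002a), which finds consistent extensions of the two graphs that differ in few parent sets. Take three disjoint long undirected paths with ends $a_i$ and $b_i$. Join them by $a_1-a_2-a_3$ in $\mathcal P$ and by $b_1-b_2-b_3$ in $\mathcal P'$, so that $k=4$. A consistent extension of a tree points away from a root. Whichever two extensions we take, one of the paths contains neither root. That path is directed in opposite ways, so all of its parent sets differ.

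We instead choose a node $x$ that the edit barely touches, and separate the symbols $h(B)$ with $x\in B$ from the rest. Up to a common correction and a few local terms, each part is again a difference of two scores on fewer nodes. The changes are divided between the two parts, so induction applies. If there is no suitable $x$, the graph has so few nodes that we can afford to rescore all of them.

## 5. Lower Bounds

Theorem 7 and the bound $4k$ in Theorem 6 cannot be improved.

**Proposition 10** *For all $k_1,k_2\ge0$ there are completed PDAGs for which Theorem 7 holds with equality. For $k_1=0$, the edit between them consists of $k_2$ reversals.*

The representation of the class also matters. The *pattern* of a class directs only its v-edges, and for patterns there is no bound in terms of $k$ alone.

**Proposition 11** *For every even $n\ge4$ there is a pattern on $n$ nodes and a valid deletion of one undirected edge whose score difference has length at least $n/2$.*

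## 6. Discussion

A designer of equivalence-class operators need not derive a score formula for each new move. Theorem 6 guarantees that a short formula exists, and Proposition 5 finds it. This covers edge swaps, simultaneous reversals and other compound moves, including those whose individual changes would be invalid. Our bounds count evaluations of local terms. Testing validity and extracting a consistent extension may still involve the whole graph, and we have not studied experimentally which compound moves help a search.

Two constants remain open. For unrestricted edits whose result is not completed, the best constant lies between four and five. We also have no reason to think that the constant ten in Theorem 9 is optimal.

## Appendix A. Detailed Proofs

Section A.1 proves the results of Section 3 and reduces the theorems to the comparison of a chordal graph with a DAG. Section A.2 derives the splitting identity, and Section A.3 uses it to bound that comparison. Sections A.4 and A.5 prove the results of Section 4, and Section A.6 proves the lower bounds.

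### A.1 Definitions and Preliminary Results

**Proof of Lemma 3:** Let $h(B)$ be the sum of the local terms of a complete DAG on $B$. Any two such DAGs, with the other nodes added as isolated nodes, are equivalent. So $h(B)$ does not depend on the order of $B$. Placing $v$ last in $B+v$ gives $s(v,B)=h(B+v)-h(B)$.

For the converse, equivalent DAGs are linked by reversals of edges $u\to v$ with $\mathrm{pa}(v)=\mathrm{pa}(u)+u$ (Chickering, 1995). Put $B=\mathrm{pa}(u)$. The terms of $u$ and $v$ sum to $h(B+u+v)-h(B)$ both before and after such a reversal. □

**Proof of Proposition 5:** Regard a signed local term as an arc from the set with coefficient $-1$ to the set with coefficient $+1$. A formula is then an integer flow from the $A_i$ to the $B_i$. It decomposes into cycles and $m$ paths, which match the $A_i$ with the $B_i$. Each arc adds or removes one node, so a path from $A$ to $B$ has at least $|A\triangle B|$ arcs.

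This number is attained by descending from $A$ to $A\cap B$ and then ascending to $B$. Each arc of that path lies within $A$ or within $B$, and each of these sets is a family or a parent set of $G$ or $H$. Finally, $A_i\ne B_j$ for all $i$ and $j$, so the minimum is at least $m$. □

If $f$ involves no node of a set $C$, let $f^C$ be obtained by replacing every $h(B)$ with $h(B\cup C)$. This turns $s(v,B)$ into $s(v,B\cup C)$, so $\|f^C\|\le\|f\|$. We write $f^x$ for $f^{\{x\}}$.

An *instance* $(K,H)$ consists of a chordal graph $K$ and a DAG $H$ on the same nodes. We put $\Delta(K,H)=S(H)-S(K)$. A pair of nodes is *mismatched* if it is adjacent in exactly one of $K$ and $H$, and *matched* otherwise. A node is *plain* in a DAG if it lies in no v-structure. A set is *ancestral* if it contains the parents of all its members.

**Lemma 12** *Let $\mathcal P$ be a completed PDAG and $H$ a DAG on the same nodes. For each undirected component $K$ of $\mathcal P$, let $H_K$ be any DAG on the nodes of $K$. Call a node $v$ of $K$* disturbed *if $\mathrm{pa}_H(v)\ne\Pi_K\cup\mathrm{pa}_{H_K}(v)$. If $d$ nodes are disturbed, then*
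$$\|S(H)-S(\mathcal P)\|\le2d+\sum_K\|\Delta(K,H_K)\|.$$

**Proof:** By Lemma 1, $S(\mathcal P)=\sum_KS(K)^{\Pi_K}$. The sums $S(H)$ and $\sum_KS(H_K)^{\Pi_K}$ each have one term per node, and these terms agree at every undisturbed node. □

We say that a pair $uv$ *disturbs* $v$ if $u$ belongs to exactly one of the two sets compared in the lemma. If $u$ and $v$ lie in different components, this means that $u\to v$ occurs in exactly one of $\mathcal P$ and $H$.

Suppose that $H$ is a consistent extension of an edited graph. A pair between components then disturbs no node if it is unchanged, one node if its edge is inserted or deleted, and at most two nodes otherwise. This gives the first two rows of Table 1, which we use in all three theorems.

### A.2 Splitting at a Node

Fix a DAG $H$, a topological order, and a node $x$. Let $A$ be the parents of $x$, let $C$ be its children, and put $N=A\cup C$. Define two DAGs that respect the same order.

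- $H_1$ is $H[N]$ with all missing edges inside $A$ added.
- $H_2$ is obtained by deleting $x$ and replacing the parent set of each $u\in C$ with the set of all earlier members of $N$.

**Lemma 13** *We have*
$$S(H)=S(H_1)^x+S(H_2)+h(\{x\})-h(N)+E,\tag{1}$$
*where*
$$E=\sum_{u\in C}\big[s(u,\mathrm{pa}_H(u))-s(u,\mathrm{pa}_H(u)\cap(N+x))\big].$$
*Suppose that $x$ is plain. Then $E=0$ and $H_1=H[N]$, and the skeleton of $H_2$ results from deleting $x$ and making $N$ a clique. Moreover, every v-structure of $H_1$ is a v-structure of $H$ with collider in $C$, and every v-structure of $H_2$ is a v-structure of $H$ with collider outside $C$.*

**Proof:** All of $A$ precedes all of $C$. The terms of $A$ telescope in $H_1$, and those of $C$ telescope in $H_2$:
$$S(H_1)^x=h(A+x)-h(\{x\})+\sum_{u\in C}s(u,\mathrm{pa}_H(u)\cap(N+x)),$$
$$S(H_2)=h(N)-h(A)+\sum_{v\notin C+x}s(v,\mathrm{pa}_H(v)).$$
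Adding these and using $s(x,A)=h(A+x)-h(A)$ gives (1).

If $x$ is plain, then $A$ is a clique and every parent of a child of $x$ lies in $N+x$. This gives $E=0$ and the descriptions of $H_1$ and $H_2$. The nodes of $A$ in $H_1$, and the nodes of $C$ in $H_2$, have cliques as parent sets, so they are not colliders. The remaining claims hold because $H_1$ is an induced subgraph, while in $H_2$ the other nodes keep their parents and no adjacency is lost. □

Apply the lemma to an orientation of a chordal graph $K$ without v-structures, where $N$ is now the set of neighbors of $x$ in $K$. Let $K_2$ result from deleting $x$ and making $N$ a clique, which is the classical elimination step (Rose, 1970). Then $K_2$ is chordal, and
$$S(K)=S(K[N])^x+S(K_2)+h(\{x\})-h(N).\tag{2}$$

### A.3 Comparing a Chordal Graph with a DAG

A node of $H$ is *clean* if neither it nor any of its ancestors is a collider. An edge of $H$ is clean if its head is clean, or equivalently if both its ends are. A v-edge is never clean.

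In an instance $(K,H)$, we give each pair of nodes a weight:

- a mismatched pair has weight 2 if it is a clean edge of $H$, and weight 4 otherwise;
- a matched pair has weight 2 if it is a v-edge of $H$, and weight 0 otherwise.

Let $w$ be the total weight, $a$ the number of mismatched pairs, and $c$ the number of colliders of $H$. Call the instance *reducible* if there are an integer $t\ge0$ and two instances, each on fewer nodes, such that
$$\|\Delta\|\le\|\Delta_1\|+\|\Delta_2\|+2t,$$
$$a_1+a_2\le a-t,\qquad w_1+w_2\le w-2t,\qquad c_1+c_2\le c.$$
Here subscripts refer to the two new instances $(K_1,H_1)$ and $(K_2,H_2)$.

To compare weights, we will verify three conditions.

- **(R1)** A pair is mismatched in at most one new instance, and only if it is mismatched in $(K,H)$.
- **(R2)** A pair is a v-edge in at most one of $H_1$ and $H_2$, and only if it is a v-edge of $H$. The same holds for a node being a collider.
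- **(R3)** If a pair is mismatched in $(K_i,H_i)$, and it is a clean edge of $H$ or a v-edge of the other new DAG, then it is a clean edge of $H_i$.

Under these conditions, the two new weights of each pair sum to at most its old weight. For a matched pair this follows from (R1) and (R2). A mismatched clean edge is not a v-edge, so it has positive weight in at most one new instance, and that weight is 2 by (R3). If a pair of weight 4 has positive weight in both new instances, then it is mismatched in one and a matched v-edge in the other. By (R3), its new weights are then 2 and 2.

**Lemma 14** *If a plain node $x$ of $H$ lies in no mismatched pair, then $(K,H)$ is reducible.*

**Proof:** The node $x$ is adjacent to the same set $N$ in both graphs. Take $H_1$, $H_2$ and $K_2$ from Section A.2, and let $K_1=K[N]$. Subtracting (2) from (1) gives $\Delta=\Delta_1^x+\Delta_2$. We take $t=0$.

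A mismatched pair inside $N$ is mismatched only in the first instance, and any other mismatched pair only in the second. Matched pairs stay matched. This gives (R1), and Lemma 13 gives (R2).

For (R3), we first show that clean nodes stay clean. This is immediate for the induced subgraph $H_1$. In $H_2$, consider a directed path from a collider $z$ to a node $v$. By Lemma 13, $z$ is a collider of $H$ and $z\notin C$. If the path avoids $C$, it is a path of $H$. Otherwise it first enters $C$ from a node $p\in A$. Let $u$ be its last node in $C$, and replace the segment from $p$ to $u$ with $p\to x\to u$. The result is a directed path of $H$. In both cases $v$ is not clean in $H$.

Finally, suppose that a pair is mismatched in one new instance and a v-edge in the other. It occurs in both, so it lies inside $N$. It is therefore mismatched in the first instance and a v-edge of $H_2$, so its head is in $A$. As $A$ is an ancestral clique of $H_1$, the edge is clean in $H_1$. □

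**Lemma 15** *If a plain node $x$ of $H$ lies in exactly one mismatched pair $xy$, and this pair is a clean edge of $H$, then $(K,H)$ is reducible.*

**Proof:** *Step 1: making $x$ a source.* The clean nodes form an ancestral set that contains $x$ and induces no v-structure. By Lemma 1 we can reorient the edges inside this set, acyclically and without v-structures, so that $x$ is a source. The skeleton, the v-structures and the clean nodes of $H$ are unchanged. Hence so are $\Delta$, $a$, $w$ and $c$.

Let $N$ be the set of neighbors of $x$ in $K$, and put $M=N+y$. The children of $x$ in $H$ are exactly the nodes of $M$. Because $x$ is a plain source, $M+x$ is ancestral in $H$.

*Step 2: cutting along a separator of $K$.* Let $Y$ be the connected component containing $y$ after $N+x$ is removed from $K$. Let $Q$ be the set of nodes of $N$ that have a $K$-neighbor in $Y$, and let $Z$ be the set of all nodes outside $Y\cup Q$. No edge of $K$ joins $Y$ and $Z$.

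The set $Q$ is a clique of $K$. Otherwise, take two non-adjacent nodes of $Q$ and a shortest path between them with interior in $Y$. Together with $x$, this path would form a chordless cycle of length at least four.

Delete from $H$ every edge between $Y$ and $Z$ whose head lies outside $M+x$. Let $j$ be the number of deleted edges. Every node outside $M+x$ belongs to $Y$ or $Z$, so afterwards:

$(\ast)$ no node outside $M+x$ has both a parent in $Y$ and a parent in $Z$.

The deletions create no v-structure. Indeed, suppose that $p\to p'$ was deleted and that $p$ and $p'$ still have a common child $v$. Since $p'\notin M+x$ and $M+x$ is ancestral, $v\notin M+x$. This contradicts $(\ast)$.

Consequently clean nodes stay clean, no weight increases, and $c$ does not increase. Each deleted edge was mismatched, and its pair is now matched with weight 0. So $a$ falls by $j$ and $w$ falls by at least $2j$. At most $j$ parent sets change, which costs at most $2j$ terms. It therefore suffices to reduce the new instance with $t=1$. We keep the name $H$ for the new DAG, in which $x$ is still a plain source with children $M$.

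*Step 3: the two smaller instances.* Let $R$ be the set of nodes of $Q$ adjacent to $y$ in $H$. Define four graphs.

- $H_1=H[M]$.
- $K_1$ is $K[N]$ together with $y$, which is joined exactly to $R$. It is chordal because $R$ is a clique of $K$.
- $H_2$ begins with a complete DAG on $N$, followed by $y$ with parent set $R$. The nodes outside $M+x$ come last and keep their parents from $H$.
- $K_2$ is $K$ with $x$ deleted and $N$ made a clique.

Let $T=\sum_{v\notin M+x}s(v,\mathrm{pa}_H(v))$. Then
$$S(H)=s(x,\emptyset)+S(H_1)^x+T,\qquad S(H_2)=h(N)-h(\emptyset)+s(y,R)+T,$$
and hence
$$S(H)=S(H_1)^x+S(H_2)+h(\{x\})-h(N)-s(y,R).$$
Since $S(K_1)=S(K[N])+s(y,R)$, Equation 2 gives
$$S(K)=S(K_1)^x+S(K_2)+h(\{x\})-h(N)-s(y,R+x).$$
Subtracting, we obtain
$$\Delta=\Delta_1^x+\Delta_2+s(y,R+x)-s(y,R).$$
The mismatched pair $xy$ has weight 2 and occurs in neither new instance. So the instance is reducible with $t=1$ once (R1)–(R3) are verified.

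*Step 4: the three conditions.* There are four kinds of pairs that avoid $x$.

- A pair inside $N$ keeps its adjacencies in the first instance and is adjacent in both graphs of the second.
- A pair $yu$ with $u\in N\setminus Q$ is non-adjacent in $K$. It keeps its adjacencies in the first instance and is non-adjacent in both graphs of the second.
- A pair $yu$ with $u\in Q$ is matched in the first instance and keeps its adjacencies in the second.
- A pair not inside $M$ occurs only in the second instance and keeps its adjacencies there.

This proves (R1).

The v-structures of $H_1$ are v-structures of $H$ with collider in $M$. In $H_2$, no node of $M$ is a collider. The only adjacencies of $H$ among nodes other than $x$ that are lost in $H_2$ join $y\in Y$ to $N\setminus Q\subseteq Z$. By $(\ast)$, their loss creates no v-structure. Thus the v-structures of $H_2$ are v-structures of $H$ with collider outside $M$, which proves (R2).

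Clean nodes of $H$ stay clean in $H_1$. In $H_2$, the set $M$ is ancestral and has no collider, so all its nodes are clean. A directed path from a collider of $H_2$ stays outside $M$ and is a path of $H$, so clean nodes outside $M$ also stay clean. Lastly, a pair that is mismatched in one new instance and a v-edge in the other lies inside $M$. It must be a v-edge of $H_1$ and mismatched in the second instance. There it keeps its adjacencies, so it is an edge of $H_2$ inside $M$ and is clean. This proves (R3). □

**Lemma 16** *Let $(K,H)$ have $a$ mismatched pairs, $b$ matched v-edges and $c$ colliders.*

1. *If $c=0$, then $\|\Delta(K,H)\|\le2a$.*
2. *If $c\ge1$, then $\|\Delta(K,H)\|\le4a+2b+2(c-1)$.*

**Proof:** Both parts use induction on the number $n$ of nodes, and the case $n=0$ is trivial.

(1) All nodes are plain and all edges of $H$ are clean. If every node lies in at least two mismatched pairs, then $n\le a$, and so $\|\Delta\|\le2n\le2a$.

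Otherwise some node $x$ lies in at most one mismatched pair. If there is such a pair and it is an edge of $K$, exchange the roles of the two graphs: use the skeleton of $H$ as the chordal graph and orient $K$ without v-structures. This only changes the sign of $\Delta$. Now Lemma 14 or Lemma 15 applies. The new instances have no colliders, so induction gives $\|\Delta\|\le2a_1+2a_2+2t\le2a$.

(2) Since $w\le4a+2b$, it suffices to prove that every instance satisfies
$$\|\Delta\|\le w+2\max(c-1,0).\tag{3}$$
For a reducible instance this follows by induction, because $c_1+c_2\le c$ implies
$$\max(c_1-1,0)+\max(c_2-1,0)\le\max(c-1,0).$$

Suppose that the instance is not reducible. Let each mismatched pair give half its weight to each of its ends, let each matched v-edge give its weight to its tail, and give a further 2 to each collider. The total given out is $w+2c$.

Every node in a v-structure receives at least 2, since a mismatched v-edge has weight 4. By Lemmas 14 and 15, a plain node lies in two mismatched pairs or in one of weight 4, so it also receives at least 2. Hence $2n\le w+2c$.

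Choose a source $v$ of $H$, and orient $K$ without v-structures so that $v$ is a source. The two terms $s(v,\emptyset)$ cancel, so $\|\Delta\|\le2n-2\le w+2c-2$. This implies (3). □

### A.4 Edits of Completed PDAGs

**Proof of Theorem 6:** Let $H$ be a consistent extension of $\mathcal P'$. Apply Lemma 12, with $H_K$ the subgraph of $H$ induced by the nodes of $K$. Only pairs between components disturb a node, and they are paid for by the first two rows of Table 1.

The mismatched pairs of $(K,H_K)$ are the edges inserted or deleted inside $K$. The v-structures of $H_K$ are those of $\mathcal P'$ inside $K$. Since $\mathcal P$ has no directed edge there, each v-edge of $H_K$ was either directed or inserted by the edit. It is matched exactly in the first case. Lemma 16 now gives the remaining rows of the table.

Every changed pair is charged at most 4. Each collider is the head of at least two v-edges, so $\sum_K2c_K\le k$, and the total is at most $5k$.

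If no directed edge is inserted inside a component, then at least $2c_K$ existing edges of $K$ are directed by the edit. Raising the charge for each of these from 2 to 3 covers the charge $2(c_K-1)$. The total is then at most $4k$. □

**Proof of Theorem 7:** Let $H$ be a consistent extension of $\mathcal P'$. For each undirected component $K$ of $\mathcal P$, let $H_K$ consist of those edges of $H$ inside $K$ that are undirected in $\mathcal P'$.

The DAG $H_K$ has no v-structure. To see this, let $u\to v\leftarrow u'$ in $H_K$. Both edges are undirected in $\mathcal P'$, so they do not form a v-structure of $H$, and $u$ and $u'$ are adjacent. These two nodes lie in one undirected component of $\mathcal P'$. By Lemma 1 the edge between them is undirected in $\mathcal P'$, so it belongs to $H_K$.

By Lemma 12 and the first part of Lemma 16, it suffices to charge 2 for each mismatched pair and 2 for each disturbed node. A pair between components is charged as in the first two rows of Table 1. For a pair inside $K$ there are four cases.

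- An unchanged pair is matched and disturbs no node. Its charge is 0.
- An inserted or deleted undirected edge is mismatched and disturbs no node. Its charge is 2.
- An inserted directed edge is absent from both $K$ and $H_K$, and disturbs only its head. Its charge is 2.
- An edge that becomes directed is mismatched and disturbs only its head. Its charge is 4.

The total is at most $2k_1+4k_2$. □

**Proof of Corollary 8:** Take a formula for $S(\mathcal P')-S(\mathcal P)$ with at most $2k_1+4k_2$ summands. Substituting $h(B)=|B|$ makes every local term equal to 1 and both scores equal to the number of nodes. So exactly half of the summands have a plus sign.

Now let $h(B)$ be the entropy under $p$ of the variables in $B$. Every local term is a conditional entropy and lies in $[0,\log r]$. Therefore $S(\mathcal P')-S(\mathcal P)\le(k_1+2k_2)\log r$.

Let $H$ be a consistent extension of $\mathcal P'$, and let $q=\prod_vp(v\mid\mathrm{pa}_H(v))$, with conditionals on null events chosen arbitrarily. Then $\mathrm{KL}(p\,\|\,q)$ equals $S(\mathcal P')$ minus the joint entropy of $p$. The joint entropy equals $S(\mathcal P)$, because $p$ factorizes according to $\mathcal P$. □

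### A.5 Edits with Prior Knowledge

When a component already contains directed edges, one deletion can create many v-structures, and Lemma 16 is too weak. We need a bound that charges only one pair from each v-structure.

A *marking* of an instance $(K,H)$ is a set of pairs with two properties. It includes every pair adjacent only in $K$, and it includes at least one of the three pairs of each v-structure of $H$. Each pair has a *price*:

| Adjacent in | Unmarked | Marked |
|---|---|---|
| $K$ only | does not occur | 4 |
| $H$ only | 4 | 10 |
| both | 0 | 6 |
| neither | 0 | 8 |

**Lemma 17** *For any marking, $\|\Delta(K,H)\|$ is at most the total price.*

**Proof:** We use induction on the number $n$ of nodes. Every positive price is at least 4. So if each node lies in a pair of positive price, the total is at least $2n\ge\|\Delta\|$.

Otherwise choose a node $x$ that lies in no marked or mismatched pair. Take $A$, $C$, $N$, $H_1$, $H_2$ and $K_2$ from Section A.2, and let $K_1=K[N]$. Equations 1 and 2 give
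$$\Delta=\Delta_1^x+\Delta_2+E.$$

Call an edge $z\to u$ of $H$ *foreign* if $u\in C$ and $z\notin N+x$. Then $\|E\|$ is at most twice the number of foreign edges. Every foreign edge, and every pair inside $A$ that is non-adjacent in $H$, forms a v-structure with $x$. No pair containing $x$ is marked, so all these pairs are marked.

Call a pair *inner* if it lies inside $N$ but not inside $A$. In the first instance keep the marks on inner pairs, and in the second keep all other marks. We check that both are markings.

In $H_1$ the set $A$ is an ancestral clique. So every v-structure of $H_1$ is a v-structure of $H$ whose three pairs are inner. Likewise, a pair adjacent only in $K_1$ is inner and adjacent only in $K$. The first instance is therefore properly marked.

In the second instance, a pair adjacent only in $K_2$ is a non-adjacent pair inside $A$, a foreign edge, or a non-inner pair that was adjacent only in $K$. All of these are marked. Now consider a v-structure $p\to v\leftarrow p'$ of $H_2$.

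- If $v\in C$, then $pp'$ is a non-adjacent pair inside $A$, and it is marked.
- If $pp'$ is a foreign edge, it is marked.
- Otherwise this is a v-structure of $H$ with $v\notin C$. The pair $pp'$ is not inner, because inner pairs are adjacent in $H_2$. Neither edge is inner, because an inner edge has its head in $C$. So its marked pair stays marked.

It remains to compare prices. An inner pair keeps its price in the first instance and has price 0 in the second. A pair not inside $N$ occurs only in the second instance, and keeps its price unless it is foreign. A foreign edge is absent from $H_2$, so its price falls from 6 to 4 or from 10 to 8. This saving pays for $E$.

A pair inside $A$ is an unmarked edge of $H_1$ and an edge of $K_2$. Its price divides between the two instances as follows:

| Original status | Original price | First | Second |
|---|---|---|---|
| $K$ only | 4 | 0 | 4 |
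| neither (necessarily marked) | 8 | 4 | 4 |
| $H$ only, unmarked | 4 | 4 | 0 |
| $H$ only, marked | 10 | 4 | 6 |
| both, unmarked | 0 | 0 | 0 |
| both, marked | 6 | 0 | 6 |

The two new total prices and $\|E\|$ thus sum to at most the original total price, and induction completes the proof. □

**Proof of Theorem 9:** Let $\mathcal P$ be the completed PDAG from which $\mathcal M$ was obtained. The two graphs have the same skeleton and v-structures, so $S(\mathcal M)=S(\mathcal P)$. Let $H$ be a consistent extension of $\mathcal M'$, and apply Lemma 12 with $H_K$ the subgraph of $H$ induced by the nodes of $K$.

Between components, $\mathcal M$ agrees with $\mathcal P$. So only edited pairs disturb a node, and each costs at most four terms.

Inside a component $K$, mark the edited pairs. Every mismatched pair is edited. A v-structure of $H_K$ with no edited pair would be a v-structure of $\mathcal M'$, hence of $\mathcal M$, and hence of $\mathcal P$. This is impossible inside $K$. So we have a marking in which unedited pairs have price 0, and Lemma 17 gives at most ten terms per edited pair. □

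### A.6 The Lower Bounds

**Proof of Proposition 10:** Take a disjoint union of two kinds of pieces.

Each of $k_1$ pieces has two nodes $x$ and $y$, which are non-adjacent in $\mathcal P$ and joined by an undirected edge in $\mathcal P'$. Such a piece contributes $h(\{x,y\})+h(\emptyset)-h(\{x\})-h(\{y\})$ to the score difference.

Each of $k_2$ pieces has the edges $p\to x\leftarrow p'$ and $q\to y\leftarrow q'$, together with $x\to y$ in $\mathcal P$ and $y\to x$ in $\mathcal P'$. All its edges are v-edges in both graphs, so both versions are completed. The piece contributes the sets
$$\{x,y,p,p'\},\quad\{y,q,q'\},\quad\{p,p'\},\quad\{x,q,q'\}$$
with a plus sign, and the sets
$$\{y,p,p'\},\quad\{q,q'\},\quad\{x,p,p'\},\quad\{x,y,q,q'\}$$
with a minus sign.

No set occurs with both signs in the union. So $m=2k_1+4k_2$ in Proposition 5, and the length is at least this number. □

**Proof of Proposition 11:** Write $n=2\ell+2$, with nodes $x,y,u_1,\dots,u_{2\ell}$. Let both $G$ and $G'$ contain $u_i\to u_j$ for all $i<j$, and $y\to u_j$ for all even $j$. In $G$, let $x$ be a parent of every other node. In $G'$, let $x$ be a child of every $u_j$ and non-adjacent to $y$.

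Both graphs are DAGs. In both, the v-structures are exactly $y\to u_j\leftarrow u_i$ with $i<j$, $i$ odd and $j$ even. The pattern of $G'$ therefore results from the pattern of $G$ by deleting the undirected edge $x-y$.

In $S(G)$, the set $\{x,y\}$ and the $\ell$ sets $\{x,y,u_1,\dots,u_j\}$ with $j$ even each have coefficient $+1$. No set in $S(G')$ contains both $x$ and $y$. By Proposition 5, the length of the difference is at least $\ell+1=n/2$. □
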